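# The Delay Cost of Causality in Energy Harvesting Broadcast Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the sum delay in a $K$-user Gaussian broadcast channel whose transmitter holds all of its data at time zero and stores harvested energy in an unlimited battery. The known delay minimal policy uses advance knowledge of every harvest. We determine how much of this knowledge can be given up when the harvests are i.i.d. and bounded, with variance $s^2>0$, and the backlogs are proportional to $n\to\infty$. In expectation, every causal policy loses at least $(0.8122\ldots-o(1))(s\Lambda)^{4/3}$ against the offline optimum, where $\Lambda=\Theta(n)$ is the initial Lagrange multiplier of energy under a steady supply. We construct a causal policy that attains this bound. The bound persists if the transmitter sees $o(n^{2/3})$ future harvests, while seeing $n^{2/3}\log n$ of them reduces the loss to $o(n^{4/3})$.**

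## I. Introduction

We consider a transmitter that must empty $K$ data queues over a broadcast channel using only the energy that it harvests. Offline schedules for this channel were first found under the completion time criterion [4]. The total delay of the bits was introduced as a criterion for one user in [2], and was minimized for two users in [1]; see also the journal version [3]. Without knowledge of the future, competitive ratios have been studied for the completion time [5], and steady-state delay has been studied under continuing data arrivals [6], [7].

Reference [1] shows that the delay minimal power falls linearly between harvests, with slopes set by Lagrange multipliers that depend on the entire energy profile. Since that policy is optimal, its delay cannot be lowered. What could be improved is the information that it needs. We know of no earlier result on how closely a causal transmitter can approach it.

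In this paper, we answer this question for bounded i.i.d. harvests with variance $s^2>0$, an unlimited battery, and backlogs proportional to $n$. Let $D_h$ be the minimum expected sum delay when the next $h$ harvests are visible. Let $\bar D=\Theta(n^2)$ be the minimum delay under a steady supply with the same mean, and let $\Lambda=\Theta(n)$ be the initial multiplier of that problem. With $\Gamma_n=\frac34(s\Lambda)^{4/3}$, we prove that

$$
D_h=\bar D+\begin{cases}(c_{\rm on}+o(1))\,\Gamma_n, & h=o(n^{2/3}),\\ (c_{\rm off}+o(1))\,\Gamma_n, & h\ge n^{2/3}\log n.\end{cases}\tag{1}
$$

Here $-c_{\rm on}=-2.33810\ldots$ is the largest zero of the Airy function, and $c_{\rm off}=\mathbb E\max_{t\in\mathbb R}(Z(t)-t^2/4)$ for a standard two-sided Brownian motion $Z$. By [11, (1.7) and (2.5)], $c_{\rm off}=2^{1/3}\cdot0.99619\ldots=1.25512\ldots$. The number of users, their noise levels and their backlogs enter the second term only through $\Lambda$.

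The exponent comes from the linear power law of [1]. Under that law, the consumed energy is piecewise parabolic with curvature of order $1/n$, and it must stay below a random walk. The two balance over $n^{2/3}$ slots and $n^{1/3}$ units of energy, and each unit is worth order $n$ in delay.

Finally, we relate our tools to earlier work. We divide power among users through marginal utilities, as in [8], and use the level-set approach to separable concave maximization, as in [9]. Maxima of random walks against a parabola are studied in [10], [11]. The feedback law of our causal policy is a discretization of the drift of the Ferrari–Spohn diffusion [12]. A one-third power loss from drift control also occurs in queue pricing [13]. Our contribution is the reduction of the broadcast delay problem to these objects, and the four matching bounds in (1).

## II. System Model

Energy $E_i$ arrives at time $i=0,1,\ldots$, the start of slot $[i,i+1)$. The $E_i$ are i.i.d., nonnegative and bounded, with mean $\mu$ and variance $s^2>0$. We write

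$$E_a(t)=\sum_{i<t}E_i,\qquad S(t)=E_a(t)-\mu t ,$$

so that $0\le \mathbb E S(t)\le\mu$. User $k$ has noise variance $N_k$, where $0<N_1<\dots<N_K$. Its backlog is $B_k=nb_k$ nats, with $b_k>0$ fixed.

With power $p$, the achievable rates are [14]

$$r_k\le\frac12\log\frac{N_k+z_k}{N_k+z_{k-1}}=\int_{z_{k-1}}^{z_k}\frac{dz}{2(N_k+z)},\qquad 0=z_0\le\dots\le z_K=p. \tag{2}$$

A policy chooses $p(t)$ and rates $r_k(t)\ge0$ satisfying (2). As in [1], it is feasible if

$$P(t)\triangleq\int_0^tp(\tau)\,d\tau\le E_a(t)\quad\forall t,\qquad \int_0^\infty r_k(t)\,dt=B_k\quad\forall k, \tag{3}$$

and its sum delay is $D=\sum_k\int_0^\infty t\,r_k(t)\,dt$.

A possibly randomized policy has *lookahead* $h$ if its actions in slot $i$ depend on the harvests only through $E_0,\dots,E_{i+h}$. We let $D_h$ be the infimum of $\mathbb ED$ over such policies that are almost surely feasible. Thus $h=0$ is the causal case, and $D_\infty$ is the mean of the optimum studied in [1].

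Throughout, $n$ is large, $c$ and $C$ denote positive constants independent of $n$, and $\tilde O$ hides powers of $\log n$.

## III. Reduction to Power Control

For $\nu\in\mathbb R^K$, define

$$w(t,z)=\max_k\frac{(\nu_k-t)^+}{2(N_k+z)},\qquad W(t,p)=\int_0^pw(t,z)\,dz .$$

Let $\theta(\lambda)=\max_k(\nu_k-2\lambda N_k)$. For $\lambda>0$ and $z\ge 0$, we have $w(t,z)>\lambda$ exactly when

$$z<p_\lambda(t)\triangleq\frac{(\theta(\lambda)-t)^+}{2\lambda}. \tag{4}$$

For $K=2$, this is the power law of [1, Lemma 2], with $2\lambda$ in place of the multiplier used there.

### A. Steady Energy Supply

**Lemma 1** *There are $0<\nu_1<\dots<\nu_K\triangleq T$, multipliers $\lambda_1>\dots>\lambda_{K-1}>0$, and cut-off times $0<\theta_1<\dots<\theta_{K-1}<T$, all proportional to $n$, with the following properties. Define the thresholds $z_k(t)=(\theta_k-t)^+/(2\lambda_k)$ for $1\le k<K$, and put $z_0=0$, $z_K=\infty$.*

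1. *For $t<T$, user $k$ attains the maximum in $w(t,z)$ when $z_{k-1}(t)<z<z_k(t)$.*
2. *Constant power $\mu$ on $[0,T]$, split at the levels $\min\{z_k(t),\mu\}$, delivers exactly $B_k$ to each user $k$.*

**Proof:** The function $G(\nu)=\int_0^\infty W(t,\mu)\,dt$ is homogeneous of degree two and is at least $c\max_k(\nu_k^+)^2$. Hence $\sum_k\nu_kB_k-G(\nu)$ has a maximizer, which we may take proportional to $n$.

Let $A_k$ be the set of $(t,z)\in(0,\infty)\times(0,\mu)$ at which term $k$ is positive and is the unique maximum in $w$. Ties between positive terms lie on finitely many lines. So $G$ is differentiable, and at the maximizer

$$B_k=\iint_{A_k}\frac{dz\,dt}{2(N_k+z)}. \tag{5}$$

In particular, every $A_k$ is nonempty, which forces $0<\nu_1<\dots<\nu_K$.

Term $k$ is the unique maximum, with value $\lambda>0$, exactly when

$$t+2\lambda z=\nu_k-2\lambda N_k>\nu_j-2\lambda N_j\qquad\forall j\ne k.$$

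Thus line $k$ attains $\theta(\lambda)$ on a nonempty interval $(\lambda_k,\lambda_{k-1})$, where $\lambda_0=\infty$ and $\lambda_K=0$. Set $\theta_k=\theta(\lambda_k)$. These times increase with $k$, and $\theta_1>0$ because $A_1$ is nonempty. Since $z_k=p_{\lambda_k}$, the first claim follows from (4), and the second from (5). ■

We fix this $\nu$, and call the policy in Lemma 1 the *steady policy*. Its multiplier is

$$\kappa(t)=w(t,\mu),\qquad \Lambda=\kappa(0).$$

It satisfies $c(T-t)\le\kappa(t)\le C(T-t)$ on $[0,T]$. On the possibly empty interval $I_k=\{t<T:z_{k-1}(t)<\mu<z_k(t)\}$, its slope is $-\alpha(t)$, where $\alpha(t)=1/(2(N_k+\mu))$. Therefore

$$\int_0^T\alpha(t)\big(s^4\kappa(t)\big)^{1/3}dt=\int_0^\Lambda(s^4\lambda)^{1/3}d\lambda=\Gamma_n. \tag{6}$$

### B. The Cost of a Power Profile

Every feasible policy satisfies

$$D=\sum_k\nu_kB_k-\int_0^\infty\sum_k(\nu_k-t)r_k(t)\,dt. \tag{7}$$

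By (2), the integrand is at most $W(t,p(t))$. Equality holds for $t<T$ if the power is split at the thresholds. Hence, with $\bar D$ denoting the delay of the steady policy,

$$D\ge\bar D+J(p),\qquad J(p)\triangleq\int_0^T\big[W(t,\mu)-W(t,p(t))\big]dt. \tag{8}$$

Put $u(t)=p(t)-\mu$ and $Y(t)=P(t)-\mu t$. The battery level is $x(t)=S(t)-Y(t)\ge0$. Define

$$\beta(t,u)=W(t,\mu)+\kappa(t)u-W(t,\mu+u).$$

Integrating $\kappa u$ by parts gives

$$J(p)=\int_0^T\big[\beta(t,u(t))+\alpha(t)x(t)-\alpha(t)S(t)\big]dt. \tag{9}$$

The last term has expectation $O(n)$. The function $\beta$ is convex in $u$, and $0\le\beta\le C\kappa u^2$ because $w(t,\cdot)$ is decreasing and $C\kappa(t)$-Lipschitz. Taking $S\equiv0$ shows that $\bar D$ is indeed the minimum delay under a steady supply.

If $|u|\le\mu/2$ and no threshold lies between $\mu$ and $\mu+u$, then $w(t,\mu+z)=\kappa/(1+2\alpha z)$ on that range. In this case

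$$\beta(t,u)=\alpha(t)\kappa(t)u^2\,(1+O(|u|)). \tag{10}$$

### C. Meeting the Data Constraints

The bound (8) ignores the individual backlogs. We next show that they can be restored cheaply. Let $\mathcal G$ be the event

$$|S(t)-S(t')|\le\sqrt{1+|t-t'|}\,\log n\qquad\forall\, t,t'\in[0,T]. \tag{11}$$

By Hoeffding's inequality and a union bound, $\mathbb P(\mathcal G^c)$ decays faster than any power of $n$.

Let $m=n^{3/5}$. We call a profile $p$ on $[0,T]$ *tame* if it is nonnegative, obeys energy causality, and satisfies

$$|Y(t)|\le m\quad(t\le T-m),\qquad |u(t)|\le\frac{n^{1/5}}{\sqrt{\min\{t,T-t\}}}\quad(m\le t\le T-m). \tag{12}$$

**Lemma 2** *Suppose that $p$ has lookahead $h$, depends only on harvests before $T$, and is tame on $\mathcal G$. Then*

$$D_h\le\bar D+\mathbb E[J(p)\mathbf 1_{\mathcal G}]+O(n^{6/5}).$$

**Proof:** We follow $p$ and split it at the thresholds, with corrections described below. If tameness would fail in the coming slot, we stay silent until time $\lceil T\rceil$. From $\lceil T\rceil$ on, we clear any remaining data one user at a time, spending each harvest in its own slot. These harvests are independent of all earlier actions. By Wald's identity, a backlog $Q$ is cleared in expected time $O(Q+1)$. Thus $\mathcal G^c$ contributes $o(1)$ to $\mathbb ED$.

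*Deviation from the steady policy.* We claim that, while $p$ is tame and $t\le T-m$, the uncorrected split has delivered to each user the same amount as the steady policy, up to $O(m)$.

The interval $[0,m]$ contributes $O(m)$ by energy causality. Afterwards, the two rates of user $k$ differ by $\alpha u\mathbf 1_{I_k}+O(u^2)$, with an extra $O(|u|)$ at times when a threshold lies between $\mu$ and $\mu+u$. By (12), the first two terms integrate to $O(m)$.

The exceptional times precede $\theta_{K-1}$, so $|u|\le Cn^{1/5}t^{-1/2}$ there. Those before $n^{4/5}$ contribute $O(m)$. For the later ones, $|u|\le Cn^{-1/5}$. Since positive thresholds have slopes of order $1/n$, these times have measure $O(n^{4/5})$, and they also contribute $O(m)$. This proves the claim.

*Corrections.* Put $\theta_0=0$. Fix $\delta>0$ so small that $\theta_k-2\delta n>\theta_{k-1}$ and $z_k(\theta_k-2\delta n)\le\mu/2$ for all $1\le k<K$. From time $\theta_k-2\delta n$ on, the uncorrected rate of user $k$ equals its steady rate. Its deficit $d_k$ at that time, which may be negative, is therefore final.

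On $[\theta_k-2\delta n,\theta_k-\delta n]$, we move the level $z_k$ so as to add $d_k/(\delta n)$ to $r_k$. On this interval $z_k$ is a constant distance from the adjacent levels, so a shift of $O(|d_k|/n)$ does this. The shift changes the deficit of user $k+1$ by $O(|d_k|)$. By induction, every $d_k$ is $O(m)$, and each user $k<K$ finishes exactly at $\theta_k$.

The marginal utilities of users $k$ and $k+1$ agree at $z_k(t)$ and are $O(n)$-Lipschitz in $z$. Each correction therefore lowers the integral in (7) by $O(n\cdot n\cdot(m/n)^2)=O(m^2)$.

*The last user.* After $\theta_{K-1}$, the steady policy serves user $K$ at a constant rate. So for a large constant $C_1$, the backlog of user $K$ at $T'=T-C_1m$ is positive and $O(m)$. We stop at $T'$ and leave this backlog to the final phase, which adds $O(m^2)$ to (7) in expectation.

On $\mathcal G$, the omitted utility is

$$\int_{T'}^TW(t,p(t))\,dt\le Cm\,\big(E_a(T)-P(T')\big)=O(m^2).$$

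Substituting into (7) proves the lemma. ■

## IV. Offline Policies

Let $\tau_\lambda=\theta(\lambda)-2\lambda\mu$, which is the inverse function of $\kappa$ for $\lambda\le\Lambda$. For $\tau\in[0,T]$, define

$$R_\lambda(\tau)=\int_{\tau_\lambda^+}^{\tau}(\mu-p_\lambda(t))\,dt,\qquad M_\lambda=\max_{0\le\tau\le T}\big[-S(\tau)-R_\lambda(\tau)\big].$$

The function $R_\lambda$ is convex, with $R_\lambda'(t)=\min\{\mu,(t-\tau_\lambda)/(2\lambda)\}$. Writing $d=\tau-\tau_\lambda^+$, we have

$$R_\lambda(\tau)\ge\min\Big\{\frac{d^2}{4\lambda},\frac{\mu|d|}2\Big\}. \tag{13}$$

For $\lambda\le\Lambda$ and $d\le2\lambda\mu$, it equals $d^2/(4\lambda)$. For $\lambda>\Lambda$, we have $\tau_\lambda\le-2\mu(\lambda-\Lambda)$, and hence

$$R_\lambda(\tau)\ge\mu(1-\Lambda/\lambda)\tau. \tag{14}$$

Using (13) for $\lambda\le2\Lambda$ and (14) otherwise, we get $R_\lambda(\tau)\ge cd^2/n$ for every $\lambda$.

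**Lemma 3** *The minimum of $J$ under energy causality is $\int_0^\infty M_\lambda\,d\lambda$. On $\mathcal G$, the minimizer $p^*$ is tame and agrees with a profile of lookahead $O((n\log n)^{2/3})$ that uses only harvests before $T$.*

**Proof:** By (4), $W(t,p)=\int_0^\infty\min\{p,p_\lambda(t)\}\,d\lambda$. For every $\tau\in[0,T]$,

$$\int_0^T\min\{p,p_\lambda\}\,dt\le E_a(\tau)+\int_\tau^Tp_\lambda\,dt. \tag{15}$$

Equality holds exactly when $P(\tau)=E_a(\tau)$, $p\le p_\lambda$ a.e. before $\tau$, and $p\ge p_\lambda$ a.e. after $\tau$. We subtract (15) from

$$\int_0^T\min\{\mu,p_\lambda\}\,dt=\mu\tau_\lambda^++\int_{\tau_\lambda^+}^Tp_\lambda\,dt,$$

maximize over $\tau$, and integrate over $\lambda$. This gives $J(p)\ge\int_0^\infty M_\lambda\, d\lambda$.

For a given energy in a slot, the best profile in that slot is some $p_\lambda$. Its utility is concave and differentiable in the energy, with derivative $\lambda>0$. Choosing the slot energies is a finite concave program with linear constraints. As in [1, Lemmas 2 and 5], its KKT conditions give $p^*(t)=p_{\lambda^*(t)}(t)$, where $\lambda^*$ is a positive nonincreasing step function. The battery is empty at every jump of $\lambda^*$ and at $T$. Thus $p^*$ attains equality in (15) at the time when $\lambda^*$ crosses $\lambda$, which proves the formula.

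*Tameness.* On $\mathcal G$, any maximizer $\tau$ in $M_\lambda$ satisfies

$$cd^2/n\le R_\lambda(\tau)\le\sqrt{1+|d|}\,\log n. \tag{16}$$

Hence $|d|\le H\triangleq C(n\log n)^{2/3}$, and $R_\lambda(\tau)\le\rho\triangleq\sqrt{1+H}\log n=\tilde O(n^{1/3})$.

Let $t$ lie in a step $[t_1,t_2)$ of $\lambda^*$ with value $\lambda$. Both endpoints give equality in (15), so both are maximizers. By convexity, $R_\lambda(t)\le\rho$. Since $u=-R_\lambda'$ on the step,

$$Y(t)=S(t_1)+R_\lambda(t_1)-R_\lambda(t)=\tilde O(\sqrt n).$$

Now let $m\le t\le T-m$. If $\lambda\le\Lambda$, then $\lambda u(t)^2\le R_\lambda(t)\le\rho$. Moreover,

$$T-t\le (T-\tau_\lambda)+(\tau_\lambda-t)^+\le C\lambda+2\sqrt{\lambda\rho},$$

so $\lambda\ge c(T-t)$ and $u(t)^2\le C\rho/(T-t)$. If $\lambda>\Lambda$, then $R'_\lambda$ is nonnegative, nondecreasing and concave on $[0,T]$. By (16),

$$|u(t)|\le R_\lambda'(t_2)\le 2R_\lambda(t_2)/t_2\le3t^{-1/2}\log n.$$

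Both cases give (12).

*Lookahead.* Let $\hat\tau_\lambda$ be the smallest maximizer of $-S-R_\lambda$ among the times in $[0,T]$ within $H$ of $\tau_\lambda^+$. Define

$$\hat p(t)=\inf\{p_\lambda(t):\lambda>0\text{ rational},\ \hat\tau_\lambda>t\}.$$

Whether $\hat\tau_\lambda>t$ is determined by the harvests up to time $t+2H$. On $\mathcal G$, each $\hat\tau_\lambda$ is a global maximizer, so $p^*$ attains equality in (15) there. Thus $p^*\le p_\lambda$ before $\hat\tau_\lambda$ and $p^*\ge p_\lambda$ after it. The values $p_\lambda(t)$ with rational $\lambda$ are dense in $[0,\infty)$, so $\hat p=p^*$ a.e. ■

**Theorem 1** *If $n^{2/3}\log n\le h\le\infty$, then $D_h=\bar D+(c_{\rm off}+o(1))\Gamma_n$.*

**Proof:** We always have $|M_\lambda|\le Cn$. Also $M_\lambda=0$ for $\lambda\ge w(0,0)=O(n)$, since then $p_\lambda\equiv0$. By (8) and Lemmas 2 and 3,

$$D_h=\bar D+\int_0^\infty\mathbb EM_\lambda\,d\lambda+O(n^{6/5}).$$

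For $\lambda>\Lambda$, (11) and (14) give $0\le M_\lambda\le\tilde O(\min\{\sqrt n,\ n/(\lambda-\Lambda)\})$ on $\mathcal G$. This range contributes $\tilde O(n)$.

For $\lambda\le\Lambda$, put $\tilde M_\lambda=M_\lambda+S(\tau_\lambda)\ge0$. This changes the mean by $O(1)$. Let $L=(1+\lambda)^{2/3}$. On the shell $2^{j-1}L<|d|\le2^jL$, $j\ge1$, the bound (13) gives $R_\lambda\ge c2^j\sqrt L$. By Hoeffding's maximal inequality, for $y\ge0$,

$$\mathbb P\Big(\sup_{\text{shell } j}\,[S(\tau_\lambda)-S(\tau)-R_\lambda(\tau)]>y\sqrt L\Big)\le Ce^{-c(y+2^j)}. \tag{17}$$

The same bound holds with $j=0$ for $|d|\le L$. So $\tilde M_\lambda/\sqrt L$ has exponential tails, uniformly in $n$ and $\lambda$. Also, the probability that the shells beyond $j$ affect the maximum tends to zero uniformly as $j\to\infty$.

Fix $\lambda/\Lambda\in(0,1)$ and substitute $d=\lambda^{2/3}t$. On compact sets of $t$, we have $R_\lambda=\lambda^{1/3}t^2/4$. Donsker's theorem, (17) and Brownian scaling give

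$$\lambda^{-1/3}\,\mathbb E\tilde M_\lambda\to\mathbb E\max_t\big(sZ(t)-t^2/4\big)=c_{\rm off}\,s^{4/3}.$$

Dominated convergence in $\lambda/\Lambda$ and (6) complete the proof. ■

## V. Causal Policies

Let $F(y)=-\log\mathrm{Ai}(y-c_{\rm on})$ for $y>0$. The Airy equation $\mathrm{Ai}''(y)=y\,\mathrm{Ai}(y)$ gives

$$y-F'(y)^2+F''(y)=c_{\rm on}. \tag{18}$$

The Hadamard product of $\mathrm{Ai}$ gives $F''(y)=\sum_j(y-c_{\rm on}+\omega_j)^{-2}$, where $-\omega_j$ are its zeros and $\omega_1=c_{\rm on}$. Hence $F''$ and $|F'''|$ are positive and decreasing. As $y\to0$, we have $F'\sim-1/y$, $F''\sim y^{-2}$ and $F'''\sim-2y^{-3}$. By (18), $F'=O(\sqrt y)$ as $y\to\infty$. Finally, $F'(c_{\rm on})=-\mathrm{Ai}'(0)/\mathrm{Ai}(0)>0$.

### A. The Lower Bound

**Theorem 2** *If $h=o(n^{2/3})$, then $D_h\ge\bar D+(c_{\rm on}-o(1))\Gamma_n$.*

**Proof:** *A test function.* Fix $\epsilon\in(0,1)$ and a large constant $A$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,A]$, vanishes outside $[-\epsilon/2,2A]$, and has $|\chi'|\le2/A$ on $[A,2A]$. Define $f$ by $f(0)=0$ and $f'(y)=\chi(y)F'(y+\epsilon)$. Then $f$ and its first three derivatives are bounded. By (18) and $\chi^2\le\chi$, for all $y\ge0$,

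$$y-f'(y)^2+f''(y)\ge\chi(y)(c_{\rm on}-\epsilon)+(1-\chi(y))y-O(A^{-1/2})\ge c_{\rm on}-2\epsilon. \tag{19}$$

*A bound on $\beta$.* Let $I$ be an interval inside some $I_k$, with integer endpoints. Let its length, and its distances from the ends of $I_k$, be of order $n$. Put $\kappa_I=(1-\epsilon)\min_I\kappa=\Theta(n)$.

On $I$, all thresholds are a constant distance from $\mu$. By (10), there is a constant $u_0>0$ such that $\beta/\alpha\ge\kappa_Iu^2$ for $|u|\le u_0$. By convexity, $\beta/\alpha\ge\kappa_Iu_0|u|$ for $|u|>u_0$. Therefore, for all $u\ge-\mu$,

$$\frac{\beta(t,u)}{\alpha}\ge qu-\frac{q^2}{4\kappa_I}\qquad\text{whenever }|q|\le\kappa_Iu_0. \tag{20}$$

Let $\ell=(s^4\kappa_I)^{1/3}$ and $V(X)=2s^2\kappa_If(X/\ell)$. Then $V=O(n)$, $V'=O(n^{2/3})$ and $V'''=O(1)$.

*The drift identity.* Consider any feasible policy with lookahead $h$, and define

$$X(t)=\sum_{j\le\lfloor t\rfloor+h}(E_j-\mu)-Y(t).$$

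This is close to the battery level: $\mathbb E|X(t)-x(t)|\le\mu+s\sqrt h=o(n^{1/3})$ at noninteger times. Within slots, $X'=-u$. At time $i$, it jumps by $E_{i+h}-\mu$, which is independent of all earlier actions. By Taylor's theorem, this jump changes $V(X)$ by $\frac{s^2}2V''(X(i^-))+O(1)$ in conditional expectation.

We may replace $V''(X(i^-))$ by its average over the preceding slot. The total error is at most $C\int_0^T|u|\,dt$, which is $O(n)$ by energy causality. The net change of $V(X)$ over $I$ is also $O(n)$. Hence

$$\mathbb E\int_IV'(X)\,u\,dt=\mathbb E\int_I\frac{s^2}2V''(X)\,dt+O(n). \tag{21}$$

*Combining the bounds.* Use (20) with $q=V'(X(t))$, and then (21). Since $V'^2/(4\kappa_I)=\ell f'^2$ and $s^2V''/2=\ell f''$,

$$\mathbb E\int_I\Big(\frac\beta\alpha+x\Big)dt\ge\mathbb E\int_I\Big[x+\ell\,(f''-f'^2)(X/\ell)\Big]dt-O(n).$$

The function $f''-f'^2$ is Lipschitz, so replacing $X$ by $x$ costs $o(n^{4/3})$. As $x\ge0$, (19) bounds the right side below by

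$$(c_{\rm on}-2\epsilon)\,\ell\,|I|-o(n^{4/3}),$$

uniformly over policies.

Finally, take finitely many disjoint intervals of this kind, covering all but a small fraction of $[0,T]$. On the remainder, $\beta+\alpha x\ge0$. We sum the bounds with their weights $\alpha$, and use (8) and (9). Letting $n\to\infty$, then refining the intervals and letting $\epsilon\to0$, turns the sum into $c_{\rm on}$ times the integral (6). ■

### B. A Matching Policy

The policy steers a virtual battery $X_i$ by Airy feedback, and keeps a small reserve in the real battery. Define

$$\epsilon=(\log n)^{-4},\qquad \eta=\frac{n^{1/3}}{\log n},\qquad \gamma(t)=\min\{\mu t,\,2\sqrt t\log n\},\qquad i_1=\lceil T-m\rceil.$$

Let $\kappa_i=\kappa(i)$ and $\ell_i=(s^4\kappa_i)^{1/3}$. For $i\le i_1$, we have $cn^{1/5}\le\ell_i\le\ell_0\le Cn^{1/3}$. Starting from $X_0=Y(0)=0$, we compute in slot $i<i_1$

$$y_i=\max\Big\{\frac{X_i}{\ell_i},\epsilon\Big\},\qquad v_i=\frac{s^2}{\ell_i}F'(y_i),\qquad X_{i+1}=X_i+E_i-\mu-v_i, \tag{22}$$

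$$Y(i+1)=\max\Big\{\sum_{j\le i}v_j-\eta,\ -\gamma(i+1)\Big\}. \tag{23}$$

The power in slot $i$ is $\mu+u_i$, where $u_i=Y(i+1)-Y(i)$. It is zero on $[i_1,T]$. This profile is causal. It depends on the harvest distribution only through $\mu$ and $s$.

Let $\mathcal G_i$ be the event that (11) holds on $[0,i]$. It depends only on $E_0,\dots,E_{i-1}$.

**Lemma 4** *On $\mathcal G_i$, we have $-\eta\le X_i\le\tilde O(n^{1/3})$ and $\kappa_iv_i^2=\tilde O(n^{1/3})$. On $\mathcal G$, the profile is tame.*

**Proof:** By (18) and the properties of $F$, we always have

$$v_i\ge-\frac{C}{\epsilon\ell_i}\ge-1,\qquad \kappa_iv_i^2=\ell_iF'(y_i)^2\le X_i^++C\ell_i\epsilon^{-2}. \tag{24}$$

We use the inequality $\sqrt{1+j}\log n-aj\le\log n+(\log n)^2/(4a)$, valid for $a>0$ and $j\ge0$.

If $X_j\ge c_{\rm on}\ell_0$, then $v_j\ge cn^{-1/3}$. Applying (11) from the last index at which $X_j<c_{\rm on}\ell_0$ gives $X_i\le Cn^{1/3}\log^2n$. Then (24) gives $\kappa_iv_i^2=\tilde O(n^{1/3})$, and so $|v_i|=\tilde O(n^{-2/15})$.

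If $X_j<0$, then $v_j\le-cn^{-1/3}/\epsilon$. Applying (11) from the last index at which $X_j\ge0$ gives $X_i\ge-C\epsilon n^{1/3}\log^2n\ge-\eta$.

Since $\sum_{j<i}v_j=S(i)-X_i$, both terms defining $Y(i)$ are at most $S(i)$ on $\mathcal G$. This proves energy causality. It also gives $|Y|=\tilde O(\sqrt n)$ on $[0,i_1]$.

The increment $u_i$ lies between $v_i$ and $-\gamma_i$, where

$$0\le\gamma_i\triangleq\gamma(i+1)-\gamma(i)\le\min\{\mu,\ C(i+1)^{-1/2}\log n\}.$$

Thus the power is nonnegative. The bound $|v_i|=\tilde O(n^{1/6}(T-i)^{-1/2})$ now gives (12). ■

**Theorem 3** *The causal optimum satisfies $D_0\le\bar D+(c_{\rm on}+o(1))\Gamma_n$.*

**Proof:** By Lemmas 2 and 4, it suffices to bound $\mathbb E[J\mathbf 1_{\mathcal G}]$. We first estimate the terms of (9) on $\mathcal G$.

The interval $[i_1,T]$ contributes $O(m^2)$ to $\int(\beta+\alpha x)\,dt$. In slot $i<i_1$, (23) gives $x(t)\le X_i+\eta+C$, and convexity gives

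$$\beta(t,u_i)\le\beta(t,v_i)+\beta(t,-\gamma_i).$$

The last terms sum to at most $Cn\sum_i\gamma_i^2=\tilde O(n)$.

By (10) and Lemma 4, $\beta(t,v_i)\le\alpha\kappa_iv_i^2+\tilde O(n^{1/5})$ unless a threshold lies between $\mu$ and $\mu+v_i$. The exceptional times precede $\theta_{K-1}$, where $|v_i|=\tilde O(n^{-1/3})$. They therefore have measure $\tilde O(n^{2/3})$, and contribute $\tilde O(n)$. With $\alpha_i=\int_i^{i+1}\alpha\,dt$, we obtain

$$\mathbb E[J\mathbf 1_{\mathcal G}]\le\sum_{i<i_1}\alpha_i\,\mathbb E\big[(X_i+\kappa_iv_i^2)\mathbf 1_{\mathcal G}\big]+o(n^{4/3}). \tag{25}$$

*The drift bound.* Let $f$ equal $F$ on $[\epsilon,\infty)$, extended to the left by its tangent line. Put $V_i(X)=2s^2\kappa_if(X/\ell_i)$, so that $V_i'(X_i)=2\kappa_iv_i$.

On $\mathcal G_i$, we have $|X_{i+1}-X_i|\le C$. Almost everywhere between $X_i/\ell_i$ and $X_{i+1}/\ell_i$, we therefore have $f''\le F''(y_i)+C\epsilon^{-3}/\ell_i$. Let $\mathbb E_i$ denote expectation given $E_0,\dots,E_{i-1}$. Taylor's theorem gives

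$$\mathbb E_iV_i(X_{i+1})-V_i(X_i)\le-2\kappa_iv_i^2+\Big(1+\frac{v_i^2}{s^2}\Big)\big(\ell_iF''(y_i)+C\epsilon^{-3}\big).$$

Next, $|f(y)|+|yf'(y)|=\tilde O(1+|y|^{3/2})$, and the arguments that occur have $|y|=\tilde O(n^{2/15})$. The derivative of $2s^2\kappa f\big(X/(s^4\kappa)^{1/3}\big)$ in $\kappa$ is $2s^2(f(y)-yf'(y)/3)$. Since $|\kappa_{i+1}-\kappa_i|\le C$, replacing $V_i(X_{i+1})$ by $V_{i+1}(X_{i+1})$ costs $\tilde O(n^{1/5})$.

Using $X_i\le\ell_iy_i$, $\kappa_iv_i^2=\ell_iF'(y_i)^2$ and (18), we conclude that on $\mathcal G_i$,

$$X_i+\kappa_iv_i^2+\mathbb E_iV_{i+1}(X_{i+1})-V_i(X_i)\le c_{\rm on}\ell_i+\tilde O(n^{1/5}). \tag{26}$$

On this event, we also have $|V_i(X_i)|=\tilde O(\kappa_i+\sqrt{\kappa_i}\,|X_i|^{3/2})=\tilde O(n)$.

*Summation.* By (22) and (24), all of these quantities are bounded by a fixed power of $n$ on every sample path. Hence the indicators of $\mathcal G$ and $\mathcal G_i$ can be dropped from expectations with negligible error.

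We multiply (26) by $\alpha_i$, take expectations, and sum. The sequence $\alpha_i$ changes value at most $2K$ times, so the terms $V_i$ telescope to $\tilde O(n)$. By (25) and (6),

$$\mathbb E[J\mathbf 1_{\mathcal G}]\le c_{\rm on}\sum_{i<i_1}\alpha_i\ell_i+o(n^{4/3})=(c_{\rm on}+o(1))\Gamma_n. \qquad ■$$

Since $D_h\le D_0$, Theorems 1–3 prove (1). In particular, for every $h=o(n^{2/3})$,

$$D_h-D_\infty=\Big(\tfrac34(c_{\rm on}-c_{\rm off})+o(1)\Big)(s\Lambda)^{4/3}=(0.8122\ldots+o(1))\,(s\Lambda)^{4/3}.$$

## VI. Numerical Results

We evaluate (1) for a two-user system in which all three transmission modes of [1] occur. Let $N_1=1$ and $N_2=2$. Each harvest is $0$ or $2$ with equal probability, so $\mu=s=1$. The backlogs are $B_1=n(3\log2-1)/2$ and $B_2=n/2$.

Then (5) is solved by $\nu=(3n,4n)$, which gives $z_1(t)=(2-t/n)^+$ and $\Lambda=3n/4$. The steady policy serves the strong user on $[0,n]$, both users on $[n,2n]$, and the weak user on $[2n,4n]$. By the homogeneity of $G$, its delay is

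$$\bar D=\tfrac12\sum_k\nu_kB_k=\tfrac14(1+9\log2)\,n^2.$$

Here $\Gamma_n=(3/4)^{7/3}n^{4/3}$. Asymptotically, the offline policy exceeds $\bar D$ by about $0.641\,n^{4/3}$, and the best causal policy exceeds it by about $1.195\,n^{4/3}$.

## VII. Conclusion

For bounded i.i.d. harvests, an unlimited battery and large initial backlogs, we found the minimum expected sum delay of a Gaussian broadcast channel to second order, both offline and causally. The two optima agree to first order, but the excess delay caused by random harvests is larger by the factor $c_{\rm on}/c_{\rm off}=1.862\ldots$ in the causal case. This factor is the same for every number of users, all noise levels and every such harvest distribution. A lookahead of $o(n^{2/3})$ slots does not reduce it, and a lookahead of $n^{2/3}\log n$ slots removes it. We have not determined the constant for lookaheads between these two ranges.

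## References

[1] M. Fu, A. Arafa, S. Ulukus, and W. Chen. Delay minimal policies in energy harvesting broadcast channels. In *IEEE ICC*, 2016.

[2] T. Tong, S. Ulukus, and W. Chen. Optimal packet scheduling for delay minimization in an energy harvesting system. In *IEEE ICC*, June 2015.

[3] A. Arafa, T. Tong, M. Fu, S. Ulukus, and W. Chen. Delay minimal policies in energy harvesting communication systems. *IEEE Trans. Comm.*, 66(7), July 2018.

[4] J. Yang, O. Ozel, and S. Ulukus. Broadcasting with an energy harvesting rechargeable transmitter. *IEEE Trans. Wireless Comm.*, 11(2):571–583, February 2012.

[5] R. Vaze. Competitive ratio analysis of online algorithms to minimize data transmission time in energy harvesting communication system. arXiv:1112.5557, 2011.

[6] R. A. Berry and R. G. Gallager. Communication over fading channels with delay constraints. *IEEE Trans. Inf. Theory*, 48(5), 2002.

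[7] F. Zhang and V. K. N. Lau. Closed-form delay-optimal power control for energy harvesting wireless system with finite energy storage. arXiv:1408.4187, 2014.

[8] D. N. C. Tse. Optimal power allocation over parallel Gaussian broadcast channels. In *IEEE ISIT*, 1997.

[9] H. Groenevelt. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *European J. Oper. Res.*, 54(2), 1991.

[10] H. E. Daniels and T. H. R. Skyrme. The maximum of a random walk whose mean path has a maximum. *Adv. Appl. Probab.*, 17(1), 1985.

[11] S. Janson, G. Louchard, and A. Martin-Löf. The maximum of Brownian motion with parabolic drift. *Electron. J. Probab.*, 15, 2010. Equation numbers refer to arXiv:1002.0497.

[12] P. L. Ferrari and H. Spohn. Constrained Brownian motion: Fluctuations away from circular and parabolic barriers. *Ann. Probab.*, 33(4):1302–1325, 2005.

[13] J. Kim and R. S. Randhawa. The value of dynamic pricing in large queueing systems. *Oper. Res.*, 66(2), 2018.

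[14] T. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2006.
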